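\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Rem}{Remark}
\numberwithin{equation}{section}
\def\M{\mathcal M}
\def\PP{\mathcal P}
\def\I{\mathcal I}
\def\E{\mathcal E}
\def\LL{\mathcal L}
\def\fat{\operatorname{fat}}
\def\var{\operatorname{var}}
\def\cov{\operatorname{cov}}
\def\pr{\operatorname{pr}}
\def\T{^{\rm T}}
\def\eff{_{\rm eff}}
\def\wh{\widehat}
\def\wt{\widetilde}

\begin{document}

\title{A Necessary and Sufficient Condition for Root-$N$ Estimation under an Arbitrary Nonignorable Missingness Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a parametric regression whose outcome is missing not at random, with a shadow variable $Z$ that is excluded from the missingness mechanism. Zhao and Ma gave an estimator that is asymptotically normal whatever the mechanism, provided the other covariates $U\in\mathbb R^d$ can be smoothed with a kernel of order greater than $d$. We determine what has to be known about the covariates. The mechanism and the law of $U$ are unrestricted, and the conditional density of $Z$, as a function of $U$, ranges over a bounded, convex, symmetric class. Under regularity conditions on the regression model, uniform root-$N$ estimation is possible if and only if the fat-shattering dimension of the class at scale $\gamma$ is $O(\gamma^{-2})$. Uniform Wald inference is possible if and only if it is $o(\gamma^{-2})$. In the second case our estimator is also semiparametrically efficient at every measurable mechanism bounded away from one. For H\"older smoothness $s$, the conditions read $s\ge d/2$ and $s>d/2$. A variant is efficient as soon as either the conditional density or the mechanism lies in the class.
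\end{abstract}

\section{Introduction}

Outcomes in medical studies and surveys often go unrecorded for reasons that involve the outcome itself. Such missingness is called nonignorable, and a regression fitted to the complete cases is then biased in general. A common way to restore identifiability is a shadow variable: a covariate $Z$ that predicts the outcome $Y$ but has no bearing on missingness once $Y$ and the other covariates $U$ are given (Wang et al., 2014; Zhao and Shao, 2015; Miao and Tchetgen Tchetgen, 2016).

A model for the missingness mechanism is hard to justify, so it is attractive to do without one. The pseudo-likelihoods of Tang et al.\ (2003) and Zhao and Shao (2015) achieve this by estimating the covariate distribution instead. Zhao and Ma (2022) derived the efficient score and showed that it remains unbiased under any working mechanism. Their main result, Theorem 2, gives asymptotic normality for continuous $U\in\mathbb R^d$. It uses a kernel of order $m$ and a bandwidth with $Nh^{2d}\to\infty$ and $Nh^{2m}\to0$. Hence $m>d$, and the covariate density needs more than $d$ derivatives for the smoothing bias to be of order $h^m$. The estimator is in general not efficient. Tian, Zeng and Zhao (2024) later reached the efficiency bound by fitting the mechanism with a sieve, which places regularity requirements on the mechanism.

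In this paper we ask what must be assumed about the covariates when nothing is assumed about the mechanism. The answer is a condition on the fat-shattering dimension of the class in which the conditional density of $Z$ is known to lie. It is sufficient (Theorem \ref{th:main}) and, class by class, necessary (Theorem \ref{th:iff}), with no logarithmic gap. The result improves that of Zhao and Ma in four ways.
\begin{itemize}
\item The law of $U$ is arbitrary, on an arbitrary standard Borel space. For H\"older classes the required smoothness falls from above $d$ to above $d/2$, and many classes of discontinuous functions are allowed in every dimension.
\item The normal approximation is uniform over mechanisms and covariate laws.
\item The estimator is efficient without a correct model for the mechanism and without any smoothness of it.
\item No estimator gives such uniform inference under a weaker condition on the class.
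\end{itemize}
Theorem \ref{th:either} also covers the opposite situation, in which the mechanism is regular and the covariate density is arbitrary. The user need not know which situation holds.

Several ingredients come from earlier work. Our weights are minimax balancing weights (Donoho, 1994; Hirshberg et al., 2019). The closest result is that of Hirshberg and Wager (2021), who obtain efficiency for linear functionals of a regression when one nuisance function lies in a Donsker class and the other is unrestricted. Our condition admits classes that are not Donsker. Gu et al.\ (2026), Gu (2026) and Hu and Simchi-Levi (2026) study the partially linear model in the worst case over classes of a given complexity, whereas our lower bound concerns each individual class. The H\"older threshold $d/2$ is familiar from ignorable missingness (Robins et al., 2009; Liu et al., 2017), as is the use of separate subsamples to remove bias (Newey and Robins, 2018). Our lower bound is a mixture argument in the manner of Robins and Ritov (1997) and Robins et al.\ (2009). Shattered sets were used for semiparametric lower bounds by Mou et al.\ (2022). Offset Rademacher averages are due to Liang et al.\ (2015), and Zhivotovskiy and Hanneke (2018) used them for binary classes.

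Section \ref{sec:not} gives the model and the assumptions. Section \ref{sec:est} constructs the estimator and states its properties, and Section \ref{sec:nec} shows that the conditions are necessary. Section \ref{sec:other} treats a regular mechanism. Examples and a discussion follow in Sections \ref{sec:ex} and \ref{sec:disc}. The proofs are in the Appendix.

\section{Notations and Assumptions}\label{sec:not}

Let $U$, $Z$ and $Y$ take values in standard Borel spaces, and write $X=(U,Z)$. Given $X=x$, the outcome has density $f_\beta(y,x)$ with respect to a known probability measure $\nu$, where $\beta\in\Theta\subset\mathbb R^p$. Given $U=u$, the shadow variable has density $g(z\mid u)$ with respect to a known probability measure $\mu$. The law of $U$ is $Q$. The indicator $R$ that $Y$ is observed satisfies
\[
\pr(R=1\mid Y,X)=\pi(Y,U),
\]
where $\pi$ is any measurable function into $[0,1]$. The data are $N$ independent copies of $O=(X,R,RY)$.

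Put $\ell_b=\log f_b$ and $S_b=\partial\ell_b/\partial b$. For bounded functions of $(y,x)$ define
\[
\langle\phi,\psi\rangle=E\int\pi(y,U)\cov\{\phi(y,X),\psi(y,X)\mid U\}\,\nu(dy).
\]
This is a matrix when $\phi$ and $\psi$ are vectors. For scalar $\phi$ write $\|\phi\|_*^2=\langle\phi,\phi\rangle$.

Let $\M$ be a known convex class of measurable functions of $u$ with values in $[-1,1]$, such that $\M=-\M$ and $1\in\M$. To make suprema measurable, we assume that every member is a pointwise limit of a sequence from a fixed countable subclass. Points $u_1,\dots,u_M$ are \emph{$\gamma$-shattered} if there are levels $l_k$ such that, for every $\sigma\in\{-1,1\}^M$, some $m\in\M$ has $\sigma_k\{m(u_k)-l_k\}\ge\gamma$ for all $k$. The supremum of such $M$ is the fat-shattering dimension $\fat(\gamma)$ (Kearns and Schapire, 1994). Orders of $\fat(\gamma)$ refer to $\gamma\to0$.

Fix $\kappa>0$ and $L\ge2$. We use the following conditions.
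\begin{itemize}
\item[(A1)] $\Theta$ is bounded, open and convex, and $C_0^{-1}\le f_b\le C_0$. The function $\ell_b$ is twice continuously differentiable in $b$, with derivatives bounded uniformly in $(b,y,x)$.
\item[(A2)] $\|\ell_\beta-\ell_b\|_*^2\ge\kappa|\beta-b|^2$ for all $b\in\Theta$.
\item[(A3)] For every $z$, the function $u\mapsto g(z\mid u)$ belongs to $L\M$.
\end{itemize}
Condition (A1) is assumed throughout. It takes the place of the compact support and bounded score conditions of Zhao and Ma. Condition (A2) quantifies identifiability and nonsingular information. Indeed, if $(\beta,\pi)$ and $(b,\pi')$ give the same law, then $f_\beta/f_b$ is free of $z$ wherever $\pi>0$, so that $\|\ell_\beta-\ell_b\|_*=0$.

Let $\PP$ be the set of all laws $(\beta,\pi,g,Q)$ that satisfy (A2) and (A3). A limit statement holds \emph{uniformly} if it holds along every sequence of laws in $\PP$. We consider two goals.
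\begin{itemize}
\item[(G1)] \emph{Root-$N$ estimation.} Uniformly, $\sqrt N(\wh\beta-\beta)=O_p(1)$.
\item[(G2)] \emph{Wald inference.} There are a symmetric matrix $\wh V$ computed from the data and a constant $C$ such that, uniformly, the eigenvalues of $\wh V$ lie in $[C^{-1},C]$ with probability tending to one, and
\[
\sqrt N\,\omega\T(\wh\beta-\beta)/(\omega\T\wh V\omega)^{1/2}\to N(0,1)
\]
in distribution for every unit vector $\omega$.
\end{itemize}

\section{Proposed Estimator}\label{sec:est}

\subsection{Estimation Procedure}

For a bounded function $e(z;O)$, define
\[
\Psi_e(O)=e(Z;O)-\int e(z;O)g(z\mid U)\,\mu(dz),\qquad T(e)=E\Psi_e(O).
\]
Integrating out $(R,Y)$ given $X$ shows that
\begin{equation}\label{eq:id}
T(e)=\langle\phi,\psi f_\beta/f_b\rangle
\quad\text{when}\quad
e(z;O)=\frac{R\,\phi(Y,U,z)\psi(Y,X)\T}{f_b(Y,X)}-t(U,z).
\end{equation}
For $\psi=1$ and $b=\beta$ this vanishes, whatever $\phi$, $t$ and $\pi$ are. So $\Psi_e$ is an unbiased estimating function, and it involves $g$ only through a linear term. We estimate that term directly from a second block of data.

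Let $e$ be real valued with $|e|\le B$, let $I$ and $J$ be disjoint blocks of $n$ observations, and let $\eta>0$. For each $z$ put
\begin{align}
D_z(v)&=\sup_{m\in\M}\Big|\frac1n\sum_{i\in I}e(z;O_i)m(U_i)-\frac1n\sum_{j\in J}v_jm(U_j)\Big|,\nonumber\\
v(z)&=\mathop{\rm argmin}_{v\in[-4B,4B]^J}\Big\{\frac{D_z(v)^2}{\eta^2}+\frac1n\sum_{j\in J}v_j^2\Big\}.\label{eq:v}
\end{align}
The objective is continuous and strictly convex, so the minimizer is unique and measurable. Our estimate of $T(e)$ is
\[
\wh T(e;I,J)=\frac1n\sum_{i\in I}e(Z_i;O_i)-\frac1n\sum_{j\in J}v_j(Z_j).
\]
Vectors and matrices are treated entry by entry. The functions $v_j(\cdot)$ depend on block $J$ only through its values of $U$. This is the reason for using two blocks: $e(z;O_i)$ itself depends on $Z_i$.

We next choose $\phi$ and $t$. Fix $\delta_0\in(0,1)$. Take $b\in\Theta$, a working mechanism $\pi^*$ with values in $[0,1-\delta_0]$, and a working conditional density $g^*$. For bounded $h(y,u,z)$ let
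\[
\E h(y,u)=\frac{\int hf_bg^*\,d\mu}{\int f_bg^*\,d\mu},\qquad
\LL h(u,z)=\int\pi^*f_b\,(h-\E h)\,d\nu,
\]
and define $t(u,z)$ and $\phi(y,u,z)$ by
\begin{equation}\label{eq:fred}
t=\LL(S_b+t),\qquad \phi=f_b\{S_b+t-\E(S_b+t)\}.
\end{equation}
This rewrites the integral equation (4.1) of Zhao and Ma, and part (iii) below recovers their efficient score.

\begin{Lem}\label{lem:fred}
(i) Equation \eqref{eq:fred} has a unique bounded solution. The bound depends only on $\delta_0$ and the constants in (A1).

(ii) At each $u$, the solutions for $(b,\pi^*,g^*)$ and $(b',\pi',g')$ differ, uniformly in $(y,z)$, by at most
$C\{|b-b'|+\int|\pi^*-\pi'|\,d\nu+\int|g^*-g'|\,d\mu\}$.

(iii) Suppose $\pi\le1-\delta_0$, and let $(\phi_0,t_0)$ be the solution for $(\beta,\pi,g)$. Then $\int\phi_0g\,d\mu=0$ and $\int\phi_0\pi\,d\nu=t_0$. The efficient score is $S\eff=R\phi_0/f_\beta-t_0$, whether or not the law of $X$ is known, and
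\[
\I:=E(S\eff S\eff\T)=\langle\phi_0,S_\beta\rangle\succeq C_0^{-1}\langle S_\beta,S_\beta\rangle.
\]
\end{Lem}

Split the sample into four pilot blocks $H_1,\dots,H_4$ of size $n_0=\lceil N^{3/4}\rceil$ and blocks $I_1,\dots,I_{K+1}$ of size $n=\lfloor(N-4n_0)/(K+1)\rfloor$. On the pilot blocks, \eqref{eq:v} is used with $n_0^{-1/2}$ in place of $\eta$. By (A1) and Lemma \ref{lem:fred}, one known constant $B$ bounds all the functions $e$ below. Write $\sigma_{\min}$ for the smallest singular value.

\medskip\noindent\underline{\bf Algorithm 1}
\begin{enumerate}
\item[Step 1.] Let $\Theta_0\subset\Theta$ be an $n_0^{-1/2}$-net with $O(n_0^{p/2})$ points. Compute
\[
\wt\beta=\mathop{\rm argmin}_{b\in\Theta_0}\max_{b'\in\Theta_0\setminus\{b\}}|\wh T(e_{b,b'};H_1,H_2)|,\qquad
e_{b,b'}(z;O)=\frac{R\,(\ell_{b'}-\ell_b)(Y,U,z)}{|b'-b|\,f_b(Y,X)}.
\]
\item[Step 2.] Choose any $\pi^*$ and $g^*$, either fixed or fitted on $H_1\cup H_2$. Solve \eqref{eq:fred} at $b=\wt\beta$ to get $(\phi^*,t^*)$.
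\item[Step 3.] Let $\wh A(\phi)$ be $\wh T(\cdot\,;H_3,H_4)$ applied to $R\phi(Y,U,z)S_{\wt\beta}(Y,X)\T/f_{\wt\beta}(Y,X)$. Set $(\phi,t)=(\phi^*,t^*)$ if
\[
\sigma_{\min}\{\wh A(\phi^*)\}\ge\sigma_{\min}\{\wh A(S_{\wt\beta})\}/(2C_0),
\]
and $(\phi,t)=(S_{\wt\beta},0)$ otherwise. Write $\wh A=\wh A(\phi)$.
\item[Step 4.] With $e(z;O)=R\phi(Y,U,z)/f_{\wt\beta}(Y,X)-t(U,z)$, compute $\wh T_k=\wh T(e;I_k,I_{k+1})$ for $k=1,\dots,K$, and their average $\bar T$. Return
\[
\wh\beta=\wt\beta+\wh A^{-1}\bar T,\qquad
\wh V=\wh A^{-1}\wh\Sigma(\wh A^{-1})\T,\qquad
\wh\Sigma=\frac nK\sum_{|k-l|\le1}(\wh T_k-\bar T)(\wh T_l-\bar T)\T.
\]
If $\wh A$ is singular, return $\wt\beta$ and the identity matrix.
\end{enumerate}

The algorithm uses neither $\kappa$ nor $L$. Histograms are a default choice in Step 2. In each of the three spaces fix a refining sequence of finite partitions that generates the $\sigma$-field, and use the finest one with at most $N^{1/4}$ cells. If $u$, $z$ and $y$ lie in the cells $F_u$, $F_z$ and $F_y$, put
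\begin{equation}\label{eq:hist}
\begin{aligned}
g^*(z\mid u)&=\frac{\sum_{H_1}1(U_i\in F_u,Z_i\in F_z)}{\mu(F_z)\sum_{H_1}1(U_i\in F_u)},\\
\pi^*(y,u)&=(1-\delta_0)\wedge\frac{\sum_{H_1}R_i1(U_i\in F_u,Y_i\in F_y)/f_{\wt\beta}(Y_i,X_i)}{\nu(F_y)\sum_{H_1}1(U_i\in F_u)}.
\end{aligned}
\end{equation}
Where the denominator vanishes, set $g^*=1$ or $\pi^*=0$, respectively.

\subsection{Theoretical Property}

The weights are controlled by a Rademacher average with an absolute value offset. For independent random signs $\epsilon_i$ and $0<\delta\le1/3$, let
\[
\rho_n(\delta)=\sup_{u_1,\dots,u_n}E\sup_{m\in\M}\frac1n\sum_{i=1}^n\{\epsilon_im(u_i)-\delta|m(u_i)|\}.
\]

\begin{Lem}\label{lem:rho}
Fix $\delta$. If $\fat(\gamma)=O(\gamma^{-2})$, then $\rho_n(\delta)=O(n^{-1/2})$. If $\fat(\gamma)=o(\gamma^{-2})$, then $\rho_n(\delta)=o(n^{-1/2})$. If $\fat(\gamma)=O(\gamma^{-q})$ with $3/2\le q<2$, then $\rho_n(\delta)=O(n^{-1/q})$.
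\end{Lem}

\begin{Lem}\label{lem:w}
Let $v(z)$ be given by \eqref{eq:v}, and put $\bar e(z,U)=E\{e(z;O)\mid U\}$. The following hold with an absolute constant $C$.

(i) There is a random variable $\Delta\ge0$, not depending on $e$ or $z$, such that $E\Delta\le C\rho_n(1/3)$ and $D_z\{v(z)\}\le B(\Delta+4\eta)$.

(ii) For every $z$ and $0<\delta\le1/3$,
\[
E\,\frac1n\sum_{j\in J}v_j(z)^2\le2E\bar e(z,U)^2+CB^2\{\delta^2+\rho_n(\delta)/\eta\}.
\]
\end{Lem}

For inference we need a condition on the tuning constants.
\begin{itemize}
\item[(A4)] $K\to\infty$, $K\le\log N$, $\sqrt N\eta\to0$, and $\rho_n(\delta)/\eta\to0$ for every fixed $\delta$.
\end{itemize}
By Lemma \ref{lem:rho}, (A4) can be met whenever $\fat(\gamma)=o(\gamma^{-2})$. Take the largest $K\le\log N$ with $\rho_n\{1/(3K)\}\le K^{-2}N^{-1/2}$, and $\eta=K^{-1}N^{-1/2}$. If $\fat(\gamma)=O(\gamma^{-q})$ for some $q<2$, then $K=\lfloor\log N\rfloor$ and $\eta=N^{-1/2}/\log N$ will do.

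\begin{Th}\label{th:main}
For any choice of working models, Algorithm 1 has the following properties.

(a) If $\fat(\gamma)=O(\gamma^{-2})$, $K=1$ and $\eta=N^{-1/2}$, then $\wh\beta$ achieves (G1).

(b) If $\fat(\gamma)=o(\gamma^{-2})$ and (A4) holds, then $(\wh\beta,\wh V)$ achieves (G2).

(c) In the setting of (b), fix a law in $\PP$ with $\pi\le1-\delta_0$. If
\begin{equation}\label{eq:cons}
\iint|\pi^*-\pi|\,d\nu\,dQ+\iint|g^*-g|\,d\mu\,dQ=o_p(1),
\end{equation}
then $\wh V\to\I^{-1}$ in probability and
\begin{equation}\label{eq:eff}
\sqrt N(\wh\beta-\beta)=\frac1{\sqrt N}\sum_{i=1}^N\I^{-1}S\eff(O_i)+o_p(1)\to N(0,\I^{-1})
\end{equation}
in distribution. The histograms \eqref{eq:hist} satisfy \eqref{eq:cons} at every such law.
\end{Th}

\begin{Rem}
Both working models may be wrong in (a) and (b). They affect only the variance. No rate is required in \eqref{eq:cons}, which is why a merely measurable mechanism suffices for efficiency.
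\end{Rem}

\section{Necessity of the Conditions}\label{sec:nec}

A converse needs the class $\M$ to be rich at values of $u$ that carry information about $\beta$. Fix a closed ball $\Theta_1\subset\Theta$ with center $\beta^0$. Call $\{u_1,\dots,u_M\}$ \emph{informative} if
\[
\frac1M\sum_{k=1}^M\int\var_\mu\{(\ell_b-\ell_{b'})(y,u_k,\cdot)\}\,\nu(dy)\ge8\kappa|b-b'|^2
\qquad(b\in\Theta_1,\ b'\in\Theta).
\]
\begin{itemize}
\item[(B1)] There is a constant $C_1$ such that, for each $u$ and each $b\in\Theta_1$,
\[
(f_{\beta^0}/f_b)(y,u,z)-1=\sum_{l\ge1}c_l\alpha_l(y)\chi_l(z)
\]
with $|\alpha_l|\le1$, $|\chi_l|\le1$, $c_l\ge0$ and $\sum_lc_l\le C_1|b-\beta^0|$. The terms may depend on $u$ and $b$.
\item[(B2)] For some $c>0$ and all small $\gamma$, there is a $\gamma$-shattered informative set of size at least $c\fat(\gamma)$, or of arbitrarily large size if $\fat(\gamma)=\infty$.
\end{itemize}
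Condition (B1) follows from (A1) if $Y$ or $Z$ takes finitely many values, by expanding in indicators. It also holds for exponential families $\ell_b=h_0(y)+\sum_{l\le r}h_l(y)\theta_l(x,b)$ with bounded $h_l$ and with $\theta_l$ uniformly Lipschitz in $b$, by expanding the exponential in its power series. Condition (B2) holds for every class $\M$ if each single point is informative. Section \ref{sec:ex} verifies it in two logistic models.

\begin{Lem}\label{lem:mix}
Assume (B1). There are positive constants $c_1$, $C_2$ and $\gamma_0$ with the following property. Let $\gamma\le\gamma_0$, let an informative set of size $M$ be $\gamma$-shattered, and let $\omega$ be a unit vector. Then there are two priors on $\PP$, one with $\beta=\beta^0$ and one with $\beta=\beta^0+c_1\gamma\omega$, under which the laws of the sample are within total variation distance $C_2N\gamma/\sqrt M$.
\end{Lem}

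\begin{Th}\label{th:iff}
Assume (B1) and (B2). Some estimator achieves (G1) if and only if $\fat(\gamma)=O(\gamma^{-2})$. Some estimator achieves (G2) if and only if $\fat(\gamma)=o(\gamma^{-2})$.
\end{Th}

\begin{Rem}
The mechanisms used in Lemma \ref{lem:mix} take values in $[1/4,3/4]$. A positivity assumption on the mechanism would therefore not weaken either condition.
\end{Rem}

\section{Other Estimators}\label{sec:other}

One may prefer to trust the regularity of the mechanism rather than that of $g$. Consider the following alternative to (A3), which asks for nothing in the argument $y$.
\begin{itemize}
\item[(A3$'$)] For every $y$, the function $u\mapsto\pi(y,u)$ belongs to $L\M$.
\end{itemize}
Take $g^*$ from \eqref{eq:hist}, and let $\check\beta$ maximize over $\Theta_0$ the pseudo-likelihood of Zhao and Shao (2015),
\[
\sum_{i\in H_2}R_i\Big\{\ell_b(Y_i,X_i)-\log\int f_b(Y_i,U_i,z)g^*(z\mid U_i)\,\mu(dz)\Big\}.
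\]
Compute $\pi^*$ and $\phi^*$ from \eqref{eq:hist} and \eqref{eq:fred}, with $\check\beta$ in place of $\wt\beta$. Apply \eqref{eq:v}, with $y$ in the role of $z$, to $e(y;O)=\phi^*(y,X)$ on each pair $(I_k,I_{k+1})$. Let $\wh\beta_\pi$ be the zero nearest to $\check\beta$ of
\[
F(b)=\frac1{nK}\sum_{k=1}^K\Big\{\sum_{i\in I_k}\frac{R_i\phi^*(Y_i,X_i)}{f_b(Y_i,X_i)}-\sum_{j\in I_{k+1}}\frac{R_jv_j(Y_j)}{f_b(Y_j,X_j)}\Big\},
\]
or $\check\beta$ if no such zero exists. To choose between the two estimators, compute
\[
\wh d_g=\int\inf_{m\in\M}\frac1{n_0}\sum_{i\in H_3}|g^*(z\mid U_i)-Lm(U_i)|\,\mu(dz),
\]
and the analogous quantity $\wh d_\pi$ from $\pi^*$ and $\nu$. If $\wh d_g\le\wh d_\pi$, let $\wh\beta_{\rm sel}$ be the output of Algorithm 1 with histograms. Otherwise let it be $\wh\beta_\pi$.

\begin{Th}\label{th:either}
Assume $\fat(\gamma)=o(\gamma^{-2})$ and (A4). Fix a law that satisfies (A2) and has $\pi\le1-\delta_0$. Under (A3$'$), $\wh\beta_\pi$ has the efficient expansion \eqref{eq:eff}, for any conditional density $g$. If at least one of (A3) and (A3$'$) holds, then $\wh\beta_{\rm sel}$ has this expansion.
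\end{Th}

\section{Examples}\label{sec:ex}

\subsection{Function Classes}

\emph{H\"older classes.} Let $\M$ be the unit H\"older ball of order $s$ on $[0,1]^d$. Then $\fat(\gamma)\asymp\gamma^{-d/s}$. The upper bound follows from the sup-norm entropy (van der Vaart and Wellner, 1996, Theorem 2.7.1), and disjoint bumps shatter a regular grid of that size. The two conditions become $s\ge d/2$ and $s>d/2$.

\emph{Discontinuous functions in any dimension.} The symmetric convex hull of a bounded VC-subgraph class has uniform $L_2$ entropy $O(\gamma^{-q})$ for some $q<2$ (ibid., Section 2.6.3). A $\gamma$-shattered set of size $M$ yields $e^{cM}$ functions that are $\gamma$-separated in empirical $L_2$ norm. So $\fat(\gamma)=O(\gamma^{-q})$, and Theorem \ref{th:main} applies in full. Absolutely summable combinations of indicators of rectangles or half-spaces are examples.

\emph{Infinite-dimensional covariates.} Let $\M$ be the convex hull of $\pm1$ and the unit ball of a separable reproducing kernel Hilbert space with kernel bounded by one. Its Rademacher average on $M$ points is at most $2M^{-1/2}$, and is at least $\gamma$ if the points are $\gamma$-shattered. So $\fat(\gamma)\le4\gamma^{-2}$, and (G1) is achieved.

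\emph{A class that is not Donsker.} On the positive integers, let $\M$ be the convex hull of $\pm1$ and all $m$ with $|m(k)|\le a_k=\{k\log(k+2)\}^{-1/2}$. Then $\fat(\gamma)\le1+\#\{k:a_k\ge\gamma\}=o(\gamma^{-2})$, so efficiency holds. However, $\sum_ka_k^2=\infty$, so some $Q$ has $\sum_ka_kQ\{k\}^{1/2}=\infty$. For that $Q$ the limiting Gaussian process is unbounded and $\M$ is not Donsker.

\subsection{Regression Models}

Let $Y$ and $Z$ be binary, with $\mu$ and $\nu$ uniform, so that (B1) holds. If the log odds of $Y=1$ is $bz$ plus a known bounded function of $u$, every point is informative for small $\kappa$. Theorem \ref{th:iff} then holds for every class $\M$.

Now let the log odds be $a+b_2z$, where $a=b_0+b_1\T u$ and $u\in[0,1]^d$. Choose $\Theta_1$ on which $b_2\ne0$, and put $\lambda_y(b)=\ell_b(y,u,1)-\ell_b(y,u,0)$. Then
\[
\lambda_1-\lambda_0=b_2,\qquad\lambda_0=\log\{(1+e^a)/(1+e^{a+b_2})\}.
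\]
For the values of $b_2$ in $\Theta_1$, the derivative $\partial\lambda_0/\partial a$ is bounded away from zero on bounded sets. Hence $|a-a'|+|b_2-b_2'|\le C\sum_y|\lambda_y(b)-\lambda_y(b')|$ for $b\in\Theta_1$ and $b'\in\Theta$. It follows that all fine regular grids are informative for small $\kappa$, and (B2) holds for H\"older classes. In this ordinary logistic regression, (G1) is achievable exactly when $s\ge d/2$, and (G2) exactly when $s>d/2$.

\section{Discussion}\label{sec:disc}

Leaving the mechanism unrestricted requires some knowledge of how the shadow variable depends on the other covariates. Theorems \ref{th:main} and \ref{th:iff} identify that knowledge exactly. They also show that efficiency requires no more of the class than valid Wald inference does.

The results have limits. Condition (A1) excludes models such as the untruncated normal linear model. The efficiency statements, including the selection rule of Theorem \ref{th:either}, hold at each fixed law and are not claimed to be uniform. We have not determined the minimax rate when $\gamma^2\fat(\gamma)$ is unbounded. Finally, the block sizes were chosen to make the proofs simple, and we have not studied finite-sample performance.

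\appendix
\section{Appendix: Proofs}

The positive constants $c$ and $C$ may change from line to line. They do not depend on $N$, the law or the working models. We write $P_I$ for the average over block $I$, and $P$ for expectation over one new observation.

\subsection{Proof of Lemma \ref{lem:fred}}

Fix $u$, and let $E^*$ refer to the density $f_bg^*$ of $(Y,Z)$. For scalar functions $t$ and $t'$ of $z$,
\[
\int t'(\LL t)g^*d\mu=E^*\{\pi^*(Y,u)\cov^*(t,t'\mid Y)\}.
\]
So $\LL$ is self-adjoint on $L_2(g^*\mu)$, with $0\le\LL\le1-\delta_0$. For bounded $h(z)$, the Neumann series solves $t=h+\LL t$ uniquely in this space, measurably in $u$, and $\|t\|_2\le\|h\|_\infty/\delta_0$. With $w^*=\int\pi^*f_b\,d\nu\le1-\delta_0$, the equation reads
\[
(1-w^*)t=h-\int\pi^*f_b\,\E t\,d\nu.
\]
This defines $t$ at every $z$. Since $|\E t|\le C_0^2\|t\|_2$, it gives $\|t\|_\infty\le C\|h\|_\infty$. Taking $h=\LL S_b$ proves (i).

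The denominator of $\E$ is at least $C_0^{-1}$. Hence $\E$ and $\LL$, as operators on bounded functions, are Lipschitz in the distance appearing in (ii). Now (ii) follows from the bound just proved and the identity
\[
t-t'=\LL(t-t')+\LL(S_b-S_{b'})+(\LL-\LL')(S_{b'}+t').
\]

The two integral identities in (iii) are immediate from \eqref{eq:fred}. Put $w=\int\pi f_\beta\,d\nu$ and
\[
W(h)=Rh-(1-R)\int hf_\beta\pi\,d\nu\big/(1-w),
\]
so that $E\{W(h)\mid X\}=0$. The score for $\beta$ is $W(S_\beta)$. The scores $W(h)$ of the paths $\pi(1+\varepsilon h)$, with $h(y,u)$ bounded, span the tangent space for $\pi$. The scores for the law of $X$ are functions of $X$.

Let $h_0=\E(S_\beta+t_0)$. Equation \eqref{eq:fred} gives $(1-w)t_0=\int(S_\beta-h_0)f_\beta\pi\,d\nu$, so $S\eff=W(S_\beta)-W(h_0)$. Moreover,
\[
E\{S\eff W(h)\T\}=E(R\phi_0h\T/f_\beta)=\langle\phi_0,h\rangle,
\]
which vanishes when $h$ is free of $z$. Thus $S\eff$ is the efficient score and $\I=\langle\phi_0,S_\beta\rangle$. Finally,
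\[
\I\succeq E\{R(S_\beta-h_0)(S_\beta-h_0)\T\}\succeq C_0^{-1}\langle S_\beta,S_\beta\rangle,
\]
because $f_\beta\ge C_0^{-1}$ and $h_0$ is free of $z$. \qed

\subsection{Proof of Lemma \ref{lem:rho}}

We use Theorem 4.4 of Rudelson and Vershynin (2006), with their $\varepsilon$ equal to $1/2$. It states that, for absolute constants $c,C$ and $0<\theta<1/2$, any set $\mathcal F\subset[-1,1]^n$ has a sup-norm $\theta$-net of log-cardinality at most
\[
Cv\log\{n/(v\theta)\}\log^{1/2}(2n/v).
\]
Here $v$ is the fat-shattering dimension of $\mathcal F$ at scale $c\theta$, and one point suffices if $v=0$. As $v\le n$, the bound is at most $C\log(2/\theta)n^{1/4}v^{3/4}$.

Fix $u_1,\dots,u_n$ and regard $\M$ as a subset of $\mathbb R^n$. Fix $a>0$ and put $a_j=2^ja$. Let $[x]_a$ be $x$ clipped to $[-a,a]$, and let $\tau_j(x)=[x]_{a_j}-[x]_{a_{j-1}}$ for $j\ge1$. Each $\tau_j$ is 1-Lipschitz, is bounded by $a_j$ and vanishes on $[-a_j/2,a_j/2]$. Also
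\[
x=[x]_a+\sum_j\tau_j(x),\qquad\sum_j|\tau_j(x)|\le|x|,\qquad\tau_j(x)=\tau_j([x]_{a_j}).
\]

Take $\theta=\delta/32$. Clipping does not increase the fat-shattering dimension. So $\{[m]_{a_j}:m\in\M\}$ has a sup-norm $\theta a_j$-net $\mathcal N_j$ with
\[
\log|\mathcal N_j|\le C_\delta\,n^{1/4}\fat(c\delta a_j)^{3/4}.
\]
For $m\in\M$, choose $m_j\in\mathcal N_j$ within $\theta a_j$ of $[m]_{a_j}$, and put $h_j=\tau_j(m_j)$. At each coordinate $|\tau_j(m)-h_j|\le\theta a_j$, and both terms vanish if $|m|\le a_j/4$. Therefore, coordinatewise,
\[
\sum_j|\tau_j(m)-h_j|\le\theta\sum_{j:\,a_j<4|m|}a_j\le\frac\delta4|m|,\qquad\sum_j|h_j|\le\frac32|m|.
\]
The approximation error is thus absorbed by the offset:
\[
\epsilon m-\delta|m|\le a+\sum_j\Big(\epsilon h_j-\frac\delta2|h_j|\Big).
\]

For a fixed vector $x$ bounded by $a_j$, and $\lambda=\delta/a_j$,
\[
E\exp\Big\{\lambda\sum_i\Big(\epsilon_ix_i-\frac\delta2|x_i|\Big)\Big\}\le\exp\sum_i\frac{\lambda^2x_i^2-\lambda\delta|x_i|}2\le1.
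\]
The expected maximum of the inner sum over $x\in\tau_j(\mathcal N_j)$ is therefore at most $\lambda^{-1}\log|\mathcal N_j|$. We conclude that
\begin{equation}\label{eq:rho}
\rho_n(\delta)\le a+C_\delta\,n^{-3/4}\sum_{j\ge1}a_j\fat(c\delta a_j)^{3/4}.
\end{equation}
Put $\Gamma(\gamma)=\gamma^2\fat(\gamma)$ and $a=xn^{-1/2}$ for a number $x>0$. Then
\[
\sqrt n\,\rho_n(\delta)\le x+C_\delta\,x^{-1/2}\sum_{j\ge1}2^{-j/2}\,\Gamma(c\delta2^jxn^{-1/2})^{3/4}.
\]
In the first two cases $\Gamma$ is bounded, because $\fat$ is nonincreasing and vanishes for $\gamma>1$. Taking $x=1$ proves the first claim. In the second case, dominated convergence gives $\limsup\sqrt n\rho_n(\delta)\le x$ for every $x>0$. For the third claim, take $a=n^{-1/q}$ in \eqref{eq:rho}. \qed

\subsection{Proof of Lemma \ref{lem:w}}

Let $\psi(O,x)$ be 1-Lipschitz in $x$ with $\psi(O,0)=0$, and write $\psi_m=\psi\{O,m(U)\}$. We first show that
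\begin{equation}\label{eq:sym}
E\sup_{m\in\M}\{(P_I-P)\psi_m-\delta(P_I+P)|m|\}\le2\rho_n(\delta).
\end{equation}
By Jensen's inequality we may replace $P$ by the average over an independent copy of the block. Exchange each observation with its copy according to a random sign, which leaves the offset unchanged, and split the supremum in two. The left side is then at most
\[
2E\sup_m\frac1n\sum_i[\epsilon_i\psi\{O_i,m(U_i)\}-\delta|m(U_i)|].
\]
The usual contraction argument removes $\psi$ one coordinate at a time. Indeed, for any bounded functional $H$, with $m_i=m(U_i)$,
\[
E_\epsilon\sup_m\{H(m)+\epsilon\psi(O_i,m_i)\}\le\tfrac12\sup_{m,m'}\{H(m)+H(m')+|m_i-m_i'|\}=E_\epsilon\sup_m\{H(m)+\epsilon m_i\}.
\]
This proves \eqref{eq:sym}. The supremum there is nonnegative, since $0\in\M$.

By scaling assume $B=1$. Apply \eqref{eq:sym} with $\delta=1/3$, to $\psi=|x|$ on $I$ and to $\psi=-|x|$ on $J$. This gives $\Delta\ge0$ with $E\Delta\le C\rho_n(1/3)$ such that
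\begin{equation}\label{eq:comp}
P|m|\le2P_J|m|+\Delta,\qquad P_I|m|\le4P_J|m|+\Delta\qquad(m\in\M).
\end{equation}
The restriction of $\M$ to the sample is convex and symmetric. So, for $v'\in\mathbb R^J$ and $r>0$, the minimax theorem for bilinear forms gives
\begin{equation}\label{eq:dual}
\min_{\|v-v'\|_\infty\le r}D_z(v)=\sup_{m\in\M}\{P_I(em)-P_J(v'm)-rP_J|m|\}.
\end{equation}
For $v'=0$ and $r=4$, the right side is at most $\Delta$. Comparing objectives in \eqref{eq:v} gives $D_z\{v(z)\}^2\le\Delta^2+16\eta^2$, which proves (i).

Next apply \eqref{eq:sym} to $\psi=ex$ on $I$ and to $\psi=-\bar ex$ on $J$. Since $P(em)=P(\bar em)$, there is $W\ge0$ with $EW\le4\rho_n(\delta)$ such that, by \eqref{eq:comp},
\[
P_I(em)-P_J(\bar em)\le\delta(P_I+2P+P_J)|m|+W\le9\delta P_J|m|+\Delta+W.
\]
Use \eqref{eq:dual} with $v'_j=\bar e(z,U_j)$ and $r=9\delta$. It yields $v^\circ$ with $\|v^\circ-v'\|_\infty\le9\delta$ and $D_z(v^\circ)\le\Delta+W$. As $9\delta\le3$, this vector is feasible in \eqref{eq:v}. Hence
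\[
P_Jv(z)^2\le P_J(v^\circ)^2+\min\{16,(\Delta+W)^2/\eta^2\}\le2P_J\bar e^2+162\delta^2+4(\Delta+W)/\eta.
\]
Taking expectations and using $\rho_n(1/3)\le\rho_n(\delta)$ proves (ii). \qed

\subsection{Proof of Theorem \ref{th:main}}

Until part (c), all stochastic orders are uniform.

\emph{Error of $\wh T$.} For a fixed $e$, put $\zeta_j=v_j(Z_j)-\int v_j(z)g(z\mid U_j)\,\mu(dz)$. Then $\wh T(e;I,J)-T(e)=\xi+r$, where
\[
\xi=(P_I-P)\Psi_e-P_J\zeta,\qquad
r=\int\big[P_I\{e(z;O)g(z\mid U)\}-P_J\{v(z)g(z\mid U)\}\big]\,\mu(dz).
\]
Given block $I$ and $(U_j)_{j\in J}$, the $\zeta_j$ are independent, centered and bounded. Hoeffding's inequality, (A3) and Lemma \ref{lem:w}(i) give, for each entry,
\begin{equation}\label{eq:err}
E\xi=0,\qquad\pr(\sqrt n|\xi|>x)\le4e^{-cx^2},\qquad|r|\le LB(\Delta+4\eta).
\end{equation}

\emph{The pilot estimator.} The variable $\Delta$ does not depend on $e$. So \eqref{eq:err}, Lemma \ref{lem:rho} and a union bound give
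\[
\max_{b\ne b'}|\wh T(e_{b,b'};H_1,H_2)-T(e_{b,b'})|=O_p\{(\log N/n_0)^{1/2}\}.
\]
By \eqref{eq:id}, $T(e_{b,b'})=\langle\ell_{b'}-\ell_b,f_\beta/f_b\rangle/|b'-b|$. Let $b^\circ\in\Theta_0$ be nearest to $\beta$. Then $|T(e_{b^\circ,b'})|\le Cn_0^{-1/2}$ for all $b'$.

Any bounded variable $h$ satisfies $\cov(h,e^h)\ge e^{\inf h}\var(h)$, as one sees by using two independent copies. Also, (A2) gives $\|\ell_{b^\circ}-\ell_b\|_*\ge\sqrt\kappa|b-b^\circ|/2$ when $|b-b^\circ|\ge Cn_0^{-1/2}$. For such $b$,
\[
T(e_{b,b^\circ})\ge\frac{\|\ell_{b^\circ}-\ell_b\|_*^2}{C_0^2|b-b^\circ|}-Cn_0^{-1/2}\ge c|b-b^\circ|-Cn_0^{-1/2}.
\]
Comparing the criterion of Step 1 at $\wt\beta$ and at $b^\circ$ gives
\[
|\wt\beta-\beta|=O_p\{(\log N/n_0)^{1/2}\}=o_p(N^{-1/3}).
\]

\emph{The Newton step.} Write $A(\phi)=\langle\phi,S_\beta\rangle$. Condition on $H_1\cup H_2$, and use \eqref{eq:id} and \eqref{eq:err}. For both candidates in Step 3 we get $\wh A(\phi)=A(\phi)+o_p(N^{-1/3})$. Letting $b\to\beta$ in (A2) gives $\langle S_\beta,S_\beta\rangle\succeq\kappa I_p$. By the rule in Step 3, both $\wh A$ and $A=A(\phi)$ therefore have $\sigma_{\min}\ge\kappa/(3C_0)$ with probability tending to one.

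For the function $e$ of Step 4, \eqref{eq:id} gives
\[
T(e)=\langle\phi,f_\beta/f_{\wt\beta}\rangle=A(\beta-\wt\beta)+O(|\wt\beta-\beta|^2).
\]
Write $\wh T_k=T(e)+\xi_k+r_k$, and let bars denote averages over $k$. Then
\begin{equation}\label{eq:newton}
\wh\beta-\beta=\wh A^{-1}(\bar\xi+\bar r)+o_p(N^{-2/3}).
\end{equation}
Part (a) follows from \eqref{eq:err}, \eqref{eq:newton} and Lemma \ref{lem:rho}.

\emph{Part (b).} Moments are now conditional on the pilot blocks. By (A4) and \eqref{eq:err}, we have $nK/N\to1$ and $K^{-1}\sum_k|r_k|=o_p(N^{-1/2})$. The vectors $\sqrt n\xi_k$ are centered and 1-dependent, with bounded fourth moments. Hence $\Sigma=\var(\sqrt{nK}\,\bar\xi)$ is bounded.

To bound $\Sigma$ below, use the full-data scores $S_i=S_\beta(Y_i,X_i)$. Every $\zeta_j$ is uncorrelated with every $S_i$. For $i\ne j$, condition on $U_j$ and on all other subjects. For $i=j$, use $E(S_j\mid X_j)=0$. The covariance of $\sqrt{nK}\,\bar\xi$ with $(nK)^{-1/2}\sum_{i\in I_1\cup\dots\cup I_K}S_i$ is thus
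\[
E(\Psi_eS_\beta\T)=\langle\phi,S_\beta f_\beta/f_{\wt\beta}\rangle=A+o_p(1).
\]
By the Cauchy--Schwarz inequality, $\Sigma\succeq cI_p$ with probability tending to one.

If centered 1-dependent variables $X_k$ have a sum of variance one, its distribution function is within $C\sum_kE|X_k|^3$ of the standard normal one (Chen and Shao, 2004, Theorem 2.6). Apply this to the standardized form of $\omega\T A^{-1}\sum_k\xi_k$. The error is $O(K^{-1/2})$ on an event whose probability tends to one.

It remains to show that $\wh\Sigma-\Sigma=o_p(1)$. The matrix $(n/K)\sum_{|k-l|\le1}\xi_k\xi_l\T$ has mean $\Sigma$, and its entries have variance $O(1/K)$. Further, $\wh T_k-\bar T=\xi_k+(r_k-\bar r-\bar\xi)$, and
\[
\frac nK\sum_k|r_k-\bar r-\bar\xi|^2\le CnK\Big(\frac1K\sum_k|r_k|\Big)^2+Cn|\bar\xi|^2=o_p(1).
\]
The Cauchy--Schwarz inequality gives the claim. Together with \eqref{eq:newton}, this proves (G2).

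\emph{Part (c).} Let
\[
d(u)=|\wt\beta-\beta|+\int|\pi^*-\pi|\,d\nu+\int|g^*-g|\,d\mu.
\]
This function is bounded, so $\int d^2\,dQ=o_p(1)$. By Lemma \ref{lem:fred}(ii), $|\phi^*-\phi_0|+|t^*-t_0|\le Cd(u)$. Hence $\wh A(\phi^*)\to\I$ in probability. By Lemma \ref{lem:fred}(iii), Step 3 selects $(\phi^*,t^*)$ with probability tending to one.

On that event $|e-e_0|\le Cd(U)$, where $e_0(z;O)=R\phi_0(Y,U,z)/f_\beta(Y,X)-t_0(U,z)$. The identities in Lemma \ref{lem:fred}(iii) give $\Psi_{e_0}=S\eff$ and $\bar e_0=0$. Thus
\[
P|\Psi_e-S\eff|^2=o_p(1),\qquad\sup_zP|\bar e(z,U)|^2=o_p(1).
\]
The $\zeta_j$ from all blocks are mutually uncorrelated, by conditioning in the order of the blocks. Since $g\le L$, we have $E|\zeta_j|^2\le L\int E|v_j(z)|^2\mu(dz)$. By Lemma \ref{lem:w}(ii) and (A4), the average of these second moments is at most $C\delta^2+o_p(1)$ for every $\delta$. So $\sqrt{nK}\,\bar\xi$ differs from $(nK)^{-1/2}\sum_{i\in I_1\cup\dots\cup I_K}S\eff(O_i)$ by a term with conditional mean square $o_p(1)$. As $nK/N\to1$, \eqref{eq:newton} gives \eqref{eq:eff}. Also $\Sigma\to\I$, so $\wh V\to\I^{-1}$.

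\emph{The histograms.} Clipping at $1-\delta_0$ can only reduce the error of $\pi^*$. Replacing $\wt\beta$ by $\beta$ multiplies the unclipped estimate by $1+o_p(1)$, uniformly in $(y,u)$. So consider the unclipped estimate at $\beta$.

The average $\bar\pi$ of $\pi$ over the product cells converges to $\pi$ in $L_1(Q\otimes\nu)$, by martingale convergence. For cells $F$ and $F'$, let $\wh q_{FF'}$ be the average over $H_1$ of $R1(U\in F,Y\in F')/f_\beta$. Its mean is $q_{FF'}=\int_F\int_{F'}\pi\,d\nu\,dQ$. Let $\wh Q$ be the empirical law of $U$ on $H_1$. Since $\sum_{F'}\wh q_{FF'}\le C_0\wh Q(F)$, the $L_1$ distance from the estimate to $\bar\pi$ is at most
\[
\sum_{F,F'}|\wh q_{FF'}-q_{FF'}|+C\sum_F|\wh Q(F)-Q(F)|.
\]
There are at most $N^{1/2}$ product cells. By the Cauchy--Schwarz inequality, the expectation is $O\{(N^{1/2}/n_0)^{1/2}\}\to0$. The same argument applies to $g^*$, for any conditional density $g$. \qed

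\subsection{Proof of Lemma \ref{lem:mix}}

Let $u_1,\dots,u_M$ be the shattered set, and take $Q$ uniform on it. Half the difference of the functions that realize the signs $\sigma$ and $-\sigma$ is a member $m$ of $\M$ with $\sigma_km(u_k)\ge\gamma$ for all $k$. The convex hull of these $2^M$ vectors has support function at least $\gamma\|\cdot\|_1$, so it contains $[-\gamma,\gamma]^M$. Hence there are $m_\sigma\in\M$ with $m_\sigma(u_k)=\gamma\sigma_k$ for all $k$.

Let $c_1=1/(8C_1)$ and $\beta^1=\beta^0+c_1\gamma\omega$. Take $\gamma_0\le1/2$ so small that $\beta^1\in\Theta_1$. Independently at each $u_k$, draw a pair of functions $(\alpha,\chi)$ using (B1) with $b=\beta^1$. The pair equals each of $\pm(\alpha_l,\chi_l)$ with probability $4c_l/\gamma$, and $(0,0)$ with the remaining probability. Then, at $u_k$,
\[
E\alpha(y)=E\chi(z)=0,\qquad f_{\beta^0}/f_{\beta^1}=1+\frac\gamma8E\{\alpha(y)\chi(z)\}.
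\]
With $\bar\chi=\int\chi\,d\mu$, define the two priors at $u_k$ by
\begin{align*}
\beta=\beta^0:&\quad g_0=1,&\pi_0&=\tfrac12+\tfrac18\alpha,\\
\beta=\beta^1:&\quad g_1=1+\tfrac\gamma2(\chi-\bar\chi),&\pi_1&=\tfrac12+\tfrac18\alpha+\tfrac\gamma{16}E(\alpha\bar\chi).
\end{align*}
Off the set, let the mechanisms equal $1/2$. To extend $g_1$, write $\chi^{(k)}$ for the draw at $u_k$, and put
\[
m_z=\sum_\sigma\prod_k\frac{1+\sigma_k\chi^{(k)}(z)}2\,m_\sigma\in\M,\qquad
g_1(z\mid\cdot)=1+\frac12\Big\{m_z-\int m_{z'}\,\mu(dz')\Big\}.
\]
This is a conditional density with the required values at the $u_k$. Its sections lie in $1+\M\subset2\M$, so (A3) holds. On the set, both mechanisms lie in $[1/4,3/4]$ and both densities are at least $1/2$. Since the set is informative, (A2) holds.

A single observation at $u_k$ has the same law under both priors, because
\[
E(g_1\pi_1)f_{\beta^1}=\tfrac12\{1+\tfrac\gamma8E(\alpha\chi)\}f_{\beta^1}=\tfrac12f_{\beta^0}=E(g_0\pi_0)f_{\beta^0},\qquad Eg_1=Eg_0.
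\]
The first identity matches the densities on $R=1$, and the two together match them on $R=0$. Moreover, for every value of $(\alpha,\chi)$, the two densities of $(Z,R,RY)$ given $U=u_k$ have ratio $1+O(\gamma)$. Their squared Hellinger distance is therefore at most $C\gamma^2$.

Condition on $U_1,\dots,U_N$, and let $N_k$ be the number equal to $u_k$. Both mixtures are then products over $k$. The factors with $N_k\le1$ coincide. By convexity and subadditivity, the other factors are at squared Hellinger distance at most $CN_k\gamma^2$. The squared Hellinger distance between the two laws of the sample is thus at most
\[
C\gamma^2E\sum_kN_k(N_k-1)\le C\gamma^2N^2/M.
\]
Total variation distance is at most a constant times Hellinger distance. \qed

\subsection{Proof of Theorem \ref{th:iff}}

Sufficiency is Theorem \ref{th:main}.

Suppose $\fat(\gamma)$ is not $O(\gamma^{-2})$. By (B2), there are $\gamma_j\to0$ and $\gamma_j$-shattered informative sets of sizes $M_j$ with $M_j\gamma_j^2\to\infty$. Take $N_j=\lfloor\sqrt{M_j}/(2C_2\gamma_j)\rfloor$. The distance in Lemma \ref{lem:mix} is then at most $1/2$. So, under some law in $\PP$, any given estimator errs by at least $c_1\gamma_j/2$ with probability at least $1/4$. Since $N_j\gamma_j^2\to\infty$, (G1) fails.

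Suppose $\fat(\gamma)$ is not $o(\gamma^{-2})$. Then there are such sets with $M_j\gamma_j^2\ge c>0$. Fix $\varepsilon>0$ and take $N_j=\lceil\varepsilon\gamma_j^{-2}\rceil$. The distance in Lemma \ref{lem:mix} is at most $C\varepsilon+o(1)$. Assume (G2), and consider the event $\omega\T(\wh\beta-\beta^0)\le0$. By uniformity, its probability under the first prior tends to $1/2$. Since $\wh V$ is bounded, its probability under the second prior is at most $\Phi(-c'\sqrt\varepsilon)+o(1)$, where $\Phi$ is the standard normal distribution function. Hence
\[
\tfrac12-\Phi(-c'\sqrt\varepsilon)\le C\varepsilon,
\]
with $c'>0$ and $C$ independent of $\varepsilon$. This is false for small $\varepsilon$. \qed

\subsection{Proof of Theorem \ref{th:either}}

\emph{The pilot estimator.} Since $g^*$ is $L_1$-consistent, replacing it by $g$ changes the average pseudo-likelihood by $o_p(1)$, uniformly in $b$. The summands are bounded and Lipschitz in $b$, so the average converges uniformly to its expectation. With $h=\ell_b-\ell_\beta$, the limit at $\beta$ exceeds the limit at $b$ by
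\[
E\big[R\{\log E(e^h\mid Y,U)-E(h\mid Y,U)\}\big]\ge cE\{R\var(h\mid Y,U)\}\ge c\|h\|_*^2.
\]
By (A2), $\check\beta$ is consistent. The proof of \eqref{eq:cons} for histograms used only consistency of the pilot. So, as in the proof of Theorem \ref{th:main}(c), $|\phi^*-\phi_0|\le Cd(u)$ with $\int d^2\,dQ=o_p(1)$.

\emph{The estimator $\wh\beta_\pi$.} Write
\[
F(\beta)=\frac1{nK}\sum_i\Big(\frac{R_i\phi^*}{f_\beta}-\int\phi^*\pi\,d\nu\Big)-\frac1{nK}\sum_j\Big(\frac{R_jv_j(Y_j)}{f_\beta}-\int v_j\pi\,d\nu\Big)+\bar r.
\]
By (A3$'$), Lemma \ref{lem:w}(i) and (A4), $\bar r=o_p(N^{-1/2})$. The weights now depend only on the pilot data and the covariates. Given these, the terms within each sum are independent and centered. The terms of the first sum are within $Cd(U_i)$ of $S\eff(O_i)$. Those of the second have second moment at most $C_0\int|v_j|^2d\nu$. Here $\bar e(y,U)=\int\phi^*g\,d\mu=O\{d(U)\}$, so Lemma \ref{lem:w}(ii) gives
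\[
\frac1{nK}\sum_j\int|v_j|^2d\nu=o_p(1).
\]
Hence $F(\beta)=N^{-1}\sum_{i=1}^NS\eff(O_i)+o_p(N^{-1/2})$.

The same bound on the weights and the law of large numbers give $\partial F(\beta)/\partial b\T=-\I+o_p(1)$. The second derivatives of $F$ are bounded. So, with probability tending to one, $b\mapsto b+\I^{-1}F(b)$ is a contraction of a fixed small closed ball around $\beta$ into itself. Its fixed point is the only zero of $F$ in the ball, and equals $\beta+\I^{-1}F(\beta)+o_p(N^{-1/2})$. Since $\check\beta$ is consistent, this zero is $\wh\beta_\pi$ with probability tending to one.

\emph{The selection.} Replacing $g^*$ by $g$ changes $\wh d_g$ by $o_p(1)$. After this replacement, $\wh d_g$ equals $1+L\int\inf_mP_{H_3}\psi_m\,d\mu$, where
\[
\psi(O,x)=\{|g(z\mid U)-Lx|-g(z\mid U)\}/L.
\]
By \eqref{eq:sym}, $E\sup_m|(P_{H_3}-P)\psi_m|\le4\delta+4\rho_{n_0}(\delta)$ for all $z$ and $\delta$. Therefore $\wh d_g$ converges in probability to
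\[
d_g=\int\inf_{m\in\M}E|g(z\mid U)-Lm(U)|\,\mu(dz).
\]
Likewise $\wh d_\pi$ converges to the analogous $d_\pi$. By hypothesis, $\min(d_g,d_\pi)=0$.

If $d_g=0$, then for almost every $z$ the section $g(z\mid\cdot)$ is a $Q$-almost sure limit of members of $L\M$. By Fubini's theorem, the bound on $r$ in \eqref{eq:err} and the bound $g\le L$ still hold almost surely. These were the only uses of (A3), so $\wh\beta$ satisfies \eqref{eq:eff}. In the same way, $\wh\beta_\pi$ satisfies \eqref{eq:eff} if $d_\pi=0$. If exactly one distance is zero, the corresponding estimator is selected with probability tending to one. If both are zero, the two estimators have the same expansion. \qed

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. \emph{Ann. Probab.} 32, 1985--2028.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.

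Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Kearns, M. J. and Schapire, R. E. (1994). Efficient distribution-free learning of probabilistic concepts. \emph{J. Comput. System Sci.} 48, 464--497.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Proc. Conference on Learning Theory}.

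Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Miao, W. and Tchetgen Tchetgen, E. J. (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. \emph{Biometrika} 103, 475--482.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.

Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

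Rudelson, M. and Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.} 164, 603--648.

Tang, G., Little, R. J. A. and Raghunathan, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. \emph{Biometrika} 90, 747--764.

Tian, Q., Zeng, D. and Zhao, J. (2024). Identification and efficient estimation in regression analysis with response missing not at random. \emph{Statist. Sinica}, preprint SS-2024-0204, doi:10.5705/ss.202024.0204.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. \emph{Statist. Sinica} 24, 1097--1116.

Zhao, J. and Ma, Y. (2022). A versatile estimation procedure without estimating the nonignorable missingness mechanism. \emph{J. Amer. Statist. Assoc.} 117, 1916--1930. Numbering and conditions are quoted from arXiv:1907.03682 (July 2019).

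Zhao, J. and Shao, J. (2015). Semiparametric pseudo-likelihoods in generalized linear models with nonignorable missing data. \emph{J. Amer. Statist. Assoc.} 110, 1577--1590.

Zhivotovskiy, N. and Hanneke, S. (2018). Localization of VC classes: beyond local Rademacher complexities. \emph{Theoret. Comput. Sci.} 742, 27--49.

\endgroup
\end{document}
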